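# One Projection Suffices: A Short Proof of ROSA's Convergence and LoRA's Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A single low-rank update may fail to fit a regression task that a sequence of such updates fits optimally. Hameed et al. (2024) quantify this gap with an error lower bound for LoRA and a finite convergence theorem for their method ROSA. Their proof imports the solution formula for reduced rank regression and follows singular vectors through the iteration. We derive both statements from one orthogonal projection, obtained by counting dimensions. Convergence then follows from the Pythagorean theorem, with no singular vectors, derivatives or matrix inverses. The lower bound follows from one weighted sum. The proof covers arbitrary data and every choice of minimizers, and it uses no theorem on low-rank approximation.

## 1 Introduction

Low-rank adaptation (LoRA; Hu et al., 2022) makes fine-tuning cheaper by training only a correction of rank at most $R$ to each weight matrix. The price is that most weight matrices become unreachable. Random subspace adaptation (ROSA; Hameed et al., 2024) removes this restriction by periodically merging the correction into the weights and training a new one.

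The main theorem of Hameed et al. compares the two methods on least-squares regression. The error of LoRA is at least a tail sum of squared singular values. ROSA with exact steps is optimal after $\lceil \rho/R\rceil$ steps, where $\rho$ is the rank of the initial error matrix. Their proof computes every iterate in closed form, although the convergence claim concerns only a rank.

We never compute the optimal update. Given any update, we construct a competitor that lowers the rank of the residual by $R$, or to zero. The competitor is strictly better unless the two residuals coincide, so an optimal update must lower the rank too.

This note contributes:

- A self-contained proof of both parts of the theorem, in the general form that does not assume zero error is attainable.
- A treatment of rank-deficient inputs and non-unique minimizers that needs no extra cases and gives the exact number of steps.
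- A convergence argument that also applies to non-quadratic losses for which the truncated singular value decomposition (SVD) is not optimal.

## 2 Related Work

**The original proof:** Hameed et al. (2024) start from the reduced rank regression formula (Izenman, 1975). They identify the singular vectors of successive residuals and solve a recurrence for the weights. Their formulas involve $(X^\top X)^{-1}$, so as written they require the input matrix $X$ to have full column rank.

**Deflation:** The shortest earlier route we know applies the Eckart–Young (1936) theorem directly to the residual. Vandchali et al. (2025, Lemma 1) do this for rank-one steps. That deflation lowers matrix rank is classical; see the discussion by Horobeţ and Teixeira Turatti (2023). To cover every exact step, this route needs three facts: the Eckart–Young inequality, its attainment by a truncated SVD, and the converse that every minimizer is a truncated SVD. Our convergence proof uses none of them. The inequality is the case $X=I$ of the LoRA bound, so any proof of the full theorem must establish it, and we do so directly.

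**Proofs of Eckart–Young:** Our ingredients come from this literature. Testing a low-rank matrix on its kernel goes back to Weyl (see Stewart, 1993). Comparing an approximation with a projection by Pythagoras is standard for best-fit subspaces (Blum et al., 2020, Chapter 3). The weighted sum in our LoRA bound is the usual argument for the maximum principle of Fan (1949), and we claim no novelty for it. What we add is the choice of subspace in Proposition 1, which gives the rank drop without spectral theory or the stationarity equations used in, for example, Strang (2019).

**Other analyses of adapters:** ReLoRA (Lialin et al., 2023) and Chain of LoRA (Xia et al., 2024) also merge successive adapters, and Malinovsky et al. (2024) prove convergence for a randomized variant. Zeng and Lee (2024) study which models LoRA can express.

## 3 Method

Section 3.1 restates the regression problem in terms of residuals. Section 3.2 constructs the projection and states the theorem.

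### 3.1 Updates and Residuals

Fix arbitrary $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^{n\times p}$, and an integer $R\ge1$. An *update* of $W\in\mathbb R^{d\times p}$ is a matrix $W+AB$ with $A\in\mathbb R^{d\times R}$ and $B\in\mathbb R^{R\times p}$. Equivalently, it is $W$ plus a matrix of rank at most $R$.

Let $\Pi_X$ be the orthogonal projector onto the range of $X$, and choose any $W^*$ with $XW^*=\Pi_XY$. The *residual* of $W$ is

$$E(W)=X(W^*-W)=\Pi_X(Y-XW).\tag{1}$$

The columns of $Y-\Pi_XY$ are orthogonal to the range of $X$, so

$$\|XW-Y\|_F^2=\|E(W)\|_F^2+\|\Pi_XY-Y\|_F^2.\tag{2}$$

Minimizing the error therefore amounts to minimizing $\|E(W)\|_F$, and $W$ is optimal exactly when $E(W)=0$.

We write $\operatorname{row}(E)=(\ker E)^\perp\subseteq\mathbb R^p$ for the row space. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are padded with zeros.

### 3.2 Theoretical Analysis

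Every update leaves part of the residual untouched, and some other update removes everything except that part.

**Proposition 1.** *Let $W'=W+AB$ be an update of $W$. Put $E=E(W)$, $E'=E(W')$ and $r=\operatorname{rank}E$. There is an orthogonal projector $Q$, onto a subspace of $\operatorname{row}(E)$ of dimension $\max(r-R,0)$, such that*

*(a) $E'Q=EQ$;*

*(b) $EQ$ is the residual of some update of $W$.*

*Proof.* Since $\ker B$ has codimension at most $R$, we can choose a subspace

$$K\subseteq\operatorname{row}(E)\cap\ker B,\qquad \dim K=\max(r-R,0).$$

Let $Q$ be the orthogonal projector onto $K$. Then (a) holds because $E'=E-XAB$ and $BQ=0$.

Let $P$ be the orthogonal projector onto $\operatorname{row}(E)\cap K^\perp$. Then $\operatorname{rank}P\le R$ and $E=EP+EQ$. Hence $W+(W^*-W)P$ is an update of $W$, and by (1) its residual is $E-EP=EQ$. ∎

We now state the theorem of Hameed et al. in the general form given in their appendix. We correct two misprints: the shapes of $A$ and $B$, and the symbol $\Pi_{XY}$, which stands for $\Pi_XY$.

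**Theorem 1.** *Let $W_0\in\mathbb R^{d\times p}$. Let $W_t=W_{t-1}+A_tB_t$ be any sequence of exact ROSA steps, meaning that*

$$(A_t,B_t)\in\operatorname*{arg\,min}_{A\in\mathbb R^{d\times R},\ B\in\mathbb R^{R\times p}}\|X(W_{t-1}+AB)-Y\|_F^2 .$$

*Then $\|XW_t-Y\|_F^2$ equals the optimal error $\|\Pi_XY-Y\|_F^2$ for all*

$$t\ge T=\left\lceil\frac{\operatorname{rank}(XW_0-Y)}{R}\right\rceil .$$

*This error is zero if $XW=Y$ has a solution. On the other hand, every update $W_{\mathrm{LoRA}}=W_0+AB$ satisfies*

$$\|XW_{\mathrm{LoRA}}-Y\|_F^2\ \ge\sum_{i=R+1}^{\min(d,p)}\sigma_i(\Pi_XY-XW_0)^2 .$$

*Proof.* Both parts are deduced from Proposition 1 in Appendix A. ∎

The argument gives two further facts. First, it shows that

$$\operatorname{rank}E(W_t)=\max\big(\operatorname{rank}E(W_0)-tR,\ 0\big).\tag{3}$$

The number of steps needed is therefore exactly $\lceil\operatorname{rank}(\Pi_XY-XW_0)/R\rceil$, however ties are broken.

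Second, exact steps always exist. In Proposition 1 we have $\|EQ\|_F=\|E'Q\|_F\le\|E'\|_F$. So it suffices to minimize over the updates $W+(W^*-W)P$, where $P$ ranges over the compact set of orthogonal projectors of rank at most $R$.

## 4 Discussion

### 4.1 Which property of the loss gives convergence?

The convergence proof uses only one property of the loss: replacing a residual $E'$ by $E'Q$ strictly lowers it unless $E'Q=E'$.

Suppose that $Y=XW^*$, and consider the loss $\sum_j\varphi(\|e_j\|_2)$, where the $e_j$ are the rows of $E(W)$ and $\varphi$ is strictly increasing. An orthogonal projection strictly shortens every row that it changes, so this loss has the same property. Hence (3) holds for every sequence of exact steps for this loss.

Such steps need not be truncated SVDs. Take $\varphi(s)=s$, $X=I_3$, $W_0=0$ and $R=1$, and let $Y$ have rows $(3,0)$, $(0,2)$, $(0,2)$. The truncated SVD fits the first column and leaves loss $4$, whereas fitting the second column leaves loss $3$. The rank argument thus works even where the Eckart–Young description of the minimizer is false.

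### 4.2 Limitations

Like the original theorem, ours concerns a linear model in which every step is solved exactly. It says nothing about ROSA's random initialization or about steps computed by finitely many gradient iterations.

### 4.3 Conclusion & Future Work

A subspace on which the adapter vanishes explains both halves of the theorem. LoRA cannot reduce the residual on that subspace, and an exact ROSA step removes the residual on its orthogonal complement. It would be useful to have a version of this comparison for approximate steps, with rank replaced by a quantity that is stable under perturbation.

## References

Blum, A., Hopcroft, J., and Kannan, R. *Foundations of Data Science*. Cambridge University Press, 2020.

Eckart, C. and Young, G. The approximation of one matrix by another of lower rank. *Psychometrika*, 1(3):211–218, 1936.

Fan, K. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proceedings of the National Academy of Sciences*, 35:652–655, 1949.

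Hameed, M. G. A., Milios, A., Reddy, S., and Rabusseau, G. ROSA: Random subspace adaptation for efficient fine-tuning. arXiv:2407.07802, 2024.

Horobeţ, E. and Teixeira Turatti, E. When does subtracting a rank-one approximation decrease tensor rank? arXiv:2303.14985, 2023.

Hu, E. J., et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

Izenman, A. J. Reduced-rank regression for the multivariate linear model. *Journal of Multivariate Analysis*, 5(2):248–264, 1975.

Lialin, V., et al. ReLoRA: High-rank training through low-rank updates. arXiv:2307.05695, 2023.

Malinovsky, G., et al. Randomized asymmetric chain of LoRA: The first meaningful theoretical framework for low-rank adaptation. arXiv:2410.08305, 2024.

Stewart, G. W. On the early history of the singular value decomposition. *SIAM Review*, 35(4):551–566, 1993.

Strang, G. *Linear Algebra and Learning from Data*. Wellesley-Cambridge Press, 2019.

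Vandchali, M. A., Liao, F., and Kyrillidis, A. One rank at a time: Cascading error dynamics in sequential learning. arXiv:2505.22602, 2025.

Xia, W., Qin, C., and Hazan, E. Chain of LoRA: Efficient fine-tuning of language models via residual learning. arXiv:2401.04151, 2024.

Zeng, Y. and Lee, K. The expressive power of low-rank adaptation. *ICLR*, 2024. arXiv:2310.17513.

## Appendix A: Proof of Theorem 1

**LoRA.** Apply Proposition 1 with $W=W_0$ and $W'=W_{\mathrm{LoRA}}$. Here $E=\Pi_XY-XW_0$, and its rank $r$ is at most $\min(d,p)$ by (1). If $r\le R$, the claimed lower bound is zero, so assume $r>R$.

Write $E^\top E=\sum_{i=1}^r\sigma_i^2v_iv_i^\top$, where $v_1,\dots,v_r$ is an orthonormal basis of $\operatorname{row}(E)$. Since $Q$ projects onto a subspace of $\operatorname{row}(E)$, the numbers $q_i=v_i^\top Qv_i$ lie in $[0,1]$ and sum to $\operatorname{tr}Q=r-R$. By (2) and (a),

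$$\|XW_{\mathrm{LoRA}}-Y\|_F^2\ \ge\ \|E'Q\|_F^2=\|EQ\|_F^2=\sum_{i=1}^r\sigma_i^2q_i .$$

The bound follows because

$$\sum_{i=1}^r\sigma_i^2q_i-\sum_{i=R+1}^r\sigma_i^2=\sum_{i=1}^R\sigma_i^2q_i-\sum_{i=R+1}^r\sigma_i^2(1-q_i)\ \ge\ \sigma_R^2\Big(\sum_{i=1}^rq_i-(r-R)\Big)=0 .$$

**ROSA.** Apply Proposition 1 with $W=W_{t-1}$ and $W'=W_t$. By (2), the residual of an exact step is no larger in norm than that of the competitor in (b). Together with (a) and Pythagoras, this gives

$$\|E'\|_F^2\ \le\ \|EQ\|_F^2=\|E'Q\|_F^2=\|E'\|_F^2-\|E'-E'Q\|_F^2 .$$

Hence $E'=E'Q=EQ$. Since $E$ is injective on its row space, $\operatorname{rank}E'=\operatorname{rank}Q=\max(\operatorname{rank}E-R,0)$, and (3) follows by induction.

By (1), $\operatorname{rank}E(W_0)\le\operatorname{rank}(XW_0-Y)\le TR$. Thus $E(W_t)=0$ for all $t\ge T$, and (2) gives the stated error. ∎
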